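\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\ba}{\mathbf a}
\newcommand{\bA}{\mathbf A}
\newcommand{\bc}{\mathbf c}
\newcommand{\bC}{\mathbf C}
\newcommand{\bL}{\mathbf L}
\newcommand{\bT}{\mathbf T(\cdot)}
\newcommand{\binf}{\boldsymbol\infty}
\newcommand{\G}{\mathcal G}
\newcommand{\MSE}{\mathrm{MSE}^*}

\begin{document}

\begin{center}
\textbf{Inverse Probability Weighted Estimators of Vaccine Effects\\
When Censoring Itself Interferes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}: A participant in a vaccine study who emigrates or dies is censored, and is also unable to infect those who remain. Censoring of one individual can therefore change the event times of others, which biases individual level censoring weights. This paper shows that the shared Gamma frailty, used by Chakladar et al.\ (2019) as a nuisance model for censoring, makes it possible to correct this bias even in very large groups. Suppose there are $m$ groups of size $n$, the frailty has variance $\theta$, and the treatment weights are bounded. Under arbitrary interference within groups, the minimax mean squared error for the risk had nobody left is of order $\min(n^{1/\theta}/m,1)$. If the number of people able to affect a given individual has an exponential tail, as in a subcritical outbreak, the order is $\min(n,\log^2m)^{1/\theta}/m$. Both rates are attained by closed form weights which require no knowledge of the contact network. If instead individuals leave independently, no estimator is uniformly consistent in either model once $n$ grows as a power of $m$. Wald intervals with estimated weights are also justified.

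\section{Introduction}

Vaccinating one person can protect another, because a person who escapes infection does not transmit it. Effects of this kind are commonly studied under partial interference, which confines them to known groups (Hudgens and Halloran 2008). Tchetgen Tchetgen and VanderWeele (2012) introduced inverse probability weighted estimators for this setting. Chakladar et al.\ (henceforth CH) (2019) extended these to right censored outcomes in order to analyze a cholera vaccine study in which participants could emigrate or die. CH weight each case by the inverse of that individual's probability of remaining uncensored, computed from a shared Gamma frailty model. Other methods for interference with censoring include randomization tests (Loh et al.\ 2020) and nonparametric estimators (Lee et al.\ 2024).

In these methods, potential event times are indexed by treatment alone. Yet a neighbor who has left the area is as harmless as one who has received a perfect vaccine. Thus the mechanism which produces interference through treatment should also produce interference through censoring. Young et al.\ (2020) discuss the view of censoring as an exposure in the absence of interference, and Hait (2026) notes that the loss of a partner in a dyadic study need not be ordinary censoring. The following question does not appear to have been studied: how accurately can vaccine effects be estimated when departures affect the people who stay? One could use only the groups from which nobody departs, but with independent departures the proportion of such groups is exponentially small in the group size.

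In this paper the question is answered, up to constant factors, under the censoring model of CH. The frailty, which plays an incidental role in their method, determines the answer. It makes departures rare in some groups, and the proposed weights extrapolate from those groups to a population without departures. The resulting mean squared error is at most polynomial in the group size, and under subcritical transmission it is nearly parametric for every group size. Without the frailty, uniformly consistent estimation from large groups is impossible.

Several ingredients have precedents. Interventions which rescale a hazard or an odds, and their likelihood ratio weights, appear in R{\o}ysland (2011) and Kennedy (2019). Extrapolating a nuisance level to zero is the idea behind the method of Cook and Stefanski (1994). The closest methodological work is Cortez, Eichhorn and Yu (2022), who extrapolate in the treatment probability under interference on an unknown network. They use a designed rollout with repeated outcome measurements, and assume outcomes are polynomials of known degree. Here each group is observed once, the rate being extrapolated is latent, interactions of every order are allowed, and matching lower bounds are obtained. Kandiros, Harshaw and S\"avje (2026) develop minimax theory for the different problem of designing experiments on a given network.

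Section 2 presents the estimator and its properties. Section 3 gives an example in which the biases can be calculated exactly, and Section 4 discusses limitations. All proofs are in the Appendices.

\section{Methods}

\subsection{Estimands}

Consider $m$ independent and identically distributed groups of $n\ge2$ individuals, and a fixed time $t$ no later than the end of administrative follow-up. The group index $i$ is omitted when possible. A group has baseline covariates $\bL$, treatment vector $\bA\in\{0,1\}^n$ and departure times $\bC=(C_1,\ldots,C_n)$. Departure times take values in $(0,t)\cup\{\infty\}$, where $\infty$ means no departure before $t$.

Let $T_j(\ba,\bc_{-j})$ be the event time of individual $j$ if the group receives $\ba$, the others depart at times $\bc_{-j}$, and $j$ stays. Write $\bT$ for the collection of these potential outcomes, and let
$$X_j(\ba,\bc)=\min\{T_j(\ba,\bc_{-j}),c_j,t\},\qquad Y_j(\ba,\bc)=I\{T_j(\ba,\bc_{-j})\le\min(c_j,t)\}.$$
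The $n$ pairs $\{X_j(\ba,\bc),Y_j(\ba,\bc)\}$ will be called the \emph{record}. The observed data consist of $\bL$, $\bA$, $X_j=X_j(\bA,\bC)$ and $Y_j=Y_j(\bA,\bC)$. Individual $j$ is \emph{censored} if $X_j<t$ and $Y_j=0$.

Let $\pi(\cdot,\alpha)$ denote the probability of a treatment vector whose entries are independent Bernoulli$(\alpha)$. The target is the risk had nobody departed,
$$\mu=n^{-1}\sum_{j=1}^n\sum_{\ba}w_j(\ba)\,E\{Y_j(\ba,\binf)\}.$$
The choice $w_j(\ba)=I(a_j=a)\pi(\ba_{-j},\alpha)$ defines $\mu(t,a,\alpha)$, and $w_j(\ba)=\pi(\ba,\alpha)$ defines $\mu(t,\alpha)$. These are the estimands of CH when $T_j$ does not depend on $\bc_{-j}$. Direct, indirect, total and overall effects are differences of two such risks, so the upper bounds below extend to them by the triangle inequality.

\subsection{Assumptions}

The following conditions are used throughout.
\begin{enumerate}[I)]
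\item No unmeasured confounding: $\bA$ is independent of $\bT$ given $\bL$.
\item Positivity: every treatment vector has positive probability given $\bL$.
\item Frailty model: there is a Gamma variable $e$ with mean $1$ and variance $\theta$, independent of $(\bL,\bA,\bT)$. Given $(e,\bL,\bA,\bT)$, the $C_j$ are independent with hazards $e\lambda_j(u)$, where $\lambda_j$ is determined by $(\bL,\bA)$. The functions $\Lambda_j(u)=\int_0^u\lambda_j(x)dx$ satisfy $0<\Lambda_-\le\Lambda_j(t/2)\le\Lambda_j(t)\le\Lambda_+$ for constants $\Lambda_\pm$.
\item Unrecorded departures have no effect: if individual $k$ is not censored under $(\ba,\bc)$, then replacing $c_k$ by any value at least $X_k(\ba,\bc)$ leaves the record unchanged.
\end{enumerate}
Except in Theorem 3, $\theta>0$. Write $\kappa=1/\theta$ and $\tau=\theta\Lambda_+$.

Assumption III includes the proportional hazards Gamma frailty model of CH. It does not imply their assumption of independent censoring, because $C_j$ and $T_j(\bA,\bC_{-j})$ both depend on $e$. Assumption IV could fail if cases leave while still infectious. It can be dropped when the departures of cases are also registered, as explained below.

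Some results restrict how far interference extends. Let $\mathcal R_j(\ba)$ consist of $j$ and all $k$ such that the function $\bc\mapsto Y_j(\ba,\bc)$ depends on $c_k$. This set is random and unobserved. Its size $N_j(\ba)$ will be called the \emph{reach}. The models considered have the form
$$E[\Phi\{N_j(\ba)\}]\le M\quad\text{for all }j\text{ and }\ba,$$
where $M>\Phi(1)$. Denote the model by $\mathcal P_s$ when $\Phi(x)=x^s$ with $s\ge0$, and by $\mathcal P_{\exp}$ when $\Phi(x)=\exp(\eta x)$ with $\eta>0$. The model $\mathcal P_0$ imposes no restriction.

The model $\mathcal P_{\exp}$ covers subcritical transmission. Suppose infection can pass from $k$ to $j$ only along an arc of a random graph, with arcs present independently with probabilities $p_{kj}$ satisfying $\sum_kp_{kj}\le R_0<1$. Then $\mathcal R_j(\ba)$ is contained in the set of individuals with a path to $j$, the susceptibility set of Ball and Neal (2002). For $\eta=R_0-1-\log R_0$, the map $z\mapsto\exp\{\eta+R_0(z-1)\}$ has fixed point $1/R_0$. Comparison with a branching process therefore gives $E[\exp\{\eta N_j(\ba)\}]\le1/R_0$ for every $n$.

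\subsection{Proposed Estimator}

The propensity score and the frailty model are treated as known until Section 2.5. Let
$$\omega_j=\frac{w_j(\bA)}{\Pr(\bA\mid\bL)},\qquad \bar\omega=n^{-1}\sum_j\omega_j,\qquad v=E(\bar\omega^2),\qquad Z=n^{-1}\sum_j\omega_jY_j .$$
Since $E(\bar\omega)=1$, the quantity $v$ is at least $1$. It measures the cost of the treatment weights, which is incurred even without censoring.

The CH estimator is the average over groups of $n^{-1}\sum_j\omega_jY_j/S_j(X_j)$, where $S_j(u)=\{1+\theta\Lambda_j(u)\}^{-\kappa}$. When departures can only reduce exposure to infection, its bias has a known sign.

\begin{prop}
If each $T_j(\ba,\bc_{-j})$ is nonincreasing in every $c_k$, then the expectation of the CH estimator is at most $\mu$.
\end{prop}

Section 3 shows that the shortfall can be substantial. To remove it, let $E_\rho$ denote expectation when every departure hazard is multiplied by $\rho\ge0$. The data are generated at $\rho=1$, and $\mu=E_0(Z)$. Let $K$ be the number of censored individuals in the group, and let $H=\sum_j\Lambda_j(X_j)$.

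\begin{prop}
The likelihood ratio of the observed data under $\rho$, relative to $\rho=1$, is
$$\ell(\rho)=\rho^K\left(\frac{1+\theta H}{1+\rho\theta H}\right)^{\kappa+K},$$
where $0^0=1$. The same holds conditionally on $(\bL,\bA,\bT)$. In particular, $\mu$ is identified by $\mu=E\{I(K=0)(1+\theta H)^\kappa Z\}$.
\end{prop}

The exact weight $\ell(0)$ discards every group with a censored member. The proposed weight replaces $\ell(0)$ by its Taylor approximation of degree $D$ about a point $b\in(0,1]$:
$$W=\sum_{k=0}^D\frac{(-b)^k}{k!}\ell^{(k)}(b),\qquad \hat\mu=m^{-1}\sum_{i=1}^mW_iZ_i .$$
With $q=b\theta H/(1+b\theta H)$, direct substitution gives
\begin{equation}\label{gen}
\ell\{b(1-z)\}=\ell(b)(1-z)^K(1-qz)^{-\kappa-K}.
\end{equation}
The weight $W$ is the sum of the coefficients of $z^0,\ldots,z^D$ in (\ref{gen}). Hence
$$W=\ell(b)\sum_{k=0}^D(-1)^{D-k}\binom{K-1}{D-k}\frac{(\kappa+K)_k}{k!}\,q^k,$$
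where $(x)_k=x(x+1)\cdots(x+k-1)$ and $\binom{-1}{r}=(-1)^r$. For example, $b=D=1$ gives $W=1+\kappa(1-\hat e)$, where $\hat e=(\kappa+K)/(\kappa+H)$ is the posterior mean of the frailty. Groups with few departures are upweighted, and groups with many may receive negative weight.

If all departures are registered, including those of cases, take $K=\sum_jI(C_j<t)$ and $H=\sum_j\Lambda_j\{\min(C_j,t)\}$. All results then hold without Assumption IV.

The next theorem bounds the variance and bias of $\hat\mu$. Define
$$g_k=\frac{(\kappa)_k}{k!},\qquad \bar g_D=\sum_{k=0}^Dg_k=\frac{(\kappa+1)_D}{D!},\qquad q_N=\frac{b\tau N}{1+b\tau N},$$
and note that $\bar g_D$ is of order $(D+1)^\kappa$.

\begin{thm}
For every $m$, $n$, $b$ and $D$,
$$\mathrm{Var}(\hat\mu)\le vV/m,\qquad |E(\hat\mu)-\mu|\le\max_{j,\ba}E[B\{N_j(\ba)\}],$$
where
$$V=\min\{(1+\tau n)^\kappa,\ b^{-\kappa}\bar g_D\},\qquad B(N)=\min\Big\{1+\bar g_D^{1/2},\ \Big(\sum_{k>D}g_kq_N^k\Big)^{1/2}\Big\}.$$
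Moreover, $E(W^2)\le V$.
\end{thm}

Thus the variance grows only polynomially in $D$, whatever the group size. The bias decays geometrically in $D$ at a rate set by the reach, although $W$ is computed without knowing the reach. The proof rests on the classical fact that derivatives of a negative binomial likelihood ratio with respect to the mean are orthogonal polynomials, those of Meixner (Morris 1982).

\subsection{Optimality}

Fix the distribution of $(\bL,\bA)$ and the frailty model. For a model $\mathcal P$, let
$$\MSE(\mathcal P)=\inf_{\tilde\mu}\sup_{\mathcal P}E(\tilde\mu-\mu)^2,$$
where the infimum is over all estimators. Let $m_*=m/v$ be the effective number of groups. The symbols $\lesssim$ and $\gtrsim$ hide positive constants depending only on $\theta$, $\Lambda_\pm$, $\Phi$, $M$ and, in lower bounds, the constant $M_0$ below.

\begin{thm}
Let $m_*\ge3$, and consider either of the following cases:
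\begin{enumerate}[i)]
\item $\mathcal P=\mathcal P_s$, with $h=m_*^{1/(2s+\kappa)}$, $b=1/h$ and $D=\lceil2s+\kappa\rceil$;
\item $\mathcal P=\mathcal P_{\exp}$, with $h=\log^2m_*$, $b=1/4$ and $D=\lceil(2+2\tau)h/\eta\rceil$.
\end{enumerate}
Then for every $n$,
$$\sup_{\mathcal P}E(\hat\mu-\mu)^2\lesssim\frac{\min(n,h)^{1/\theta}}{m_*}.$$
If $\bar\omega\le M_0v$ almost surely, then also
$$\MSE(\mathcal P)\gtrsim\frac{\min(n,h)^{1/\theta}}{m_*}.$$
The lower bound remains true if all departures are registered and the monotonicity in Proposition 1 is assumed.
\end{thm}

The condition $\bar\omega\le M_0v$ holds whenever the treatment weights are bounded. An example is a two-stage randomized trial in which a fixed proportion of groups is assigned to policy $\alpha$.

With $s=0$, Theorem 2 shows that uniformly consistent estimation under arbitrary interference is possible if and only if $n=o(m_*^\theta)$. Under an exponential tail, groups larger than $\log^2m_*$ carry no further cost. Both conclusions depend on the frailty, as the next result shows.

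\begin{thm}
Suppose departures are conditionally independent, i.e., $e\equiv1$, and $\bar\omega\le M_0v$.
\begin{enumerate}[i)]
\item For each $\delta>0$, $\MSE(\mathcal P_{\exp})$ is bounded away from zero over all $m$ and $n\ge m^\delta$.
\item If $m\to\infty$ and $n/\log m\to\infty$, then $m^\delta\,\MSE(\mathcal P_{\exp})\to\infty$ for every $\delta>0$.
\end{enumerate}
\end{thm}

\subsection{Estimated Weights}

Now let the propensity score have parameter $\beta$ and the frailty model have parameter $\gamma$, which includes $\theta$. The proof of Proposition 2 shows that the usual shared frailty likelihood for $\gamma$ remains correct when departures interfere. The two models can therefore be fitted as in CH.

Let $\vartheta=(\beta,\gamma)$ have fixed dimension and true value $\vartheta_0$. Write $\Psi(\vartheta)=WZ$, and redefine $\hat\mu=m^{-1}\sum_i\Psi_i(\hat\vartheta)$. Let $m\to\infty$, allowing $n$ and the distribution in $\mathcal P_{\exp}$ to change with $m$. The following regularity conditions are assumed.
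\begin{enumerate}[(a)]
\item Uniformly on a fixed ball about $\vartheta_0$: $\theta$ is bounded away from $0$ and $\infty$; $\theta\Lambda_j(t)\le\tau$; the first two derivatives of $\log\lambda_j(u)$ with respect to $\gamma$ are continuous and bounded; and $\omega_j$ and its first two derivatives are continuous and $O(m^{1/5})$.
\item $\hat\vartheta-\vartheta_0=m^{-1}\sum_i\varphi_i+O_p(m^{-3/4})$, where $\varphi_i$ is a function of the data from group $i$ with $E(\varphi)=0$ and $E|\varphi|^4=O(1)$. Estimates $\hat\varphi_i$ satisfy $m^{-1}\sum_i|\hat\varphi_i-\varphi_i|^2=O_p(m^{-1})$.
\item The variance $\sigma_m^2$ of $\Psi(\vartheta_0)+E\{\nabla\Psi(\vartheta_0)\}^T\varphi$ is bounded away from zero.
\end{enumerate}
Condition (b) is the usual expansion of a smooth M-estimator. The sandwich variance estimator $\hat\sigma^2$ is the sample variance of
$$\Psi_i(\hat\vartheta)+\Big\{m^{-1}\sum_{i'}\nabla\Psi_{i'}(\hat\vartheta)\Big\}^T\hat\varphi_i .$$

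\begin{thm}
Take $b=1/4$ and $(2+2\tau)\eta^{-1}\log^2m\le D=O(\log^3m)$. Under (a)--(c), $\sqrt m(\hat\mu-\mu)/\hat\sigma$ converges in distribution to a standard Normal. If $\varphi$ is the influence function of the maximum likelihood estimator, then $\sigma_m^2\le vV+o(1)$.
\end{thm}

Wald intervals therefore need no bias correction, and fitting the two models by maximum likelihood preserves the variance bound of Theorem 1. Taking $D$ to grow slightly faster than $\log^2m$ avoids the need to know $\eta$.

\section{Numerical Example}

Suppose each individual has $N-1$ designated contacts. If all of them are unvaccinated and none departs, the individual has the event at time $t$ with probability $p$. Otherwise there is no event. Then $\mu(t,0,\alpha)=p(1-\alpha)^{N-1}$. If $\Lambda_j(t)=\Lambda_+$ for all $j$, then $E_\rho(Z)=\mu(1+\rho\tau N)^{-\kappa}$. The expectations of the CH estimator and the proposed estimator are, respectively,
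$$\mu\left(\frac{1+\tau}{1+\tau N}\right)^\kappa\qquad\text{and}\qquad\mu(1-q_N)^\kappa\sum_{k=0}^Dg_kq_N^k .$$
Indirect effects are attenuated by the same factors.

Table 1 evaluates these expressions for $N=5$, $\theta=1$ and $\Lambda_+=0.1$, so that about 9\% of individuals depart. The individual level weights miss more than a quarter of the indirect effect. The proposed weights with $D=3$ miss about 1\%, and their second moment is at most $4$ for every $n$. For $n=100$ the exact weight has second moment $11$. Had departures been independent with the same marginal probability, that second moment would have been $1.1^{100}\approx13{,}781$.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\hline
Censoring weight & Relative bias & Second moment of weight\\
\hline
Individual level (CH) & $-26.7\%$ & $\le1.21$\\
Proposed, $b=1$, $D=1$ & $-11.1\%$ & $\le2$\\
Proposed, $b=1$, $D=3$ & $-1.2\%$ & $\le4$\\
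Proposed, $b=1$, $D=5$ & $-0.1\%$ & $\le6$\\
Exact weight $\ell(0)$ & $0$ & $1+n/10$\\
\hline
\end{tabular}
\caption{Bias and variability of the weights in the example of Section 3. Entries are calculated from the formulas above and Theorem 1.}
\end{table}

\section{Discussion}

When censored individuals also stop transmitting infection, censoring weights must account for the whole group. Under the Gamma frailty model this can be done using only the number censored and the group's cumulative censoring hazard. The resulting estimator has the optimal rate jointly in the number and size of the groups.

The method has several limitations. It uses the frailty as a natural experiment, so it relies on the frailty being independent of the potential outcomes and on the assumed Gamma form, particularly near zero. It does not reduce the cost $v$ of the treatment weights, which can be very large in observational studies with large groups. Condition (b) has been assumed rather than verified for growing $n$. The estimator has not been evaluated by simulation or applied to the cholera data.

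The lower bounds use chains of unobserved carriers ending in a group-wide outbreak, and faster rates may be possible if transmission links are observed. Finally, a population without any departures may not be the most relevant target, especially when departures include deaths (Young et al.\ 2020). The risk $E_\rho(Z)$ under a partial reduction in departures is an alternative. By Proposition 2 it is estimated without bias using the weight $\ell(\rho)$, which for $0<\rho\le1$ is at most $\rho^{-1/\theta}$ at every group size.

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ball, F. and Neal, P. (2002). A general model for stochastic SIR epidemics with two levels of mixing. \emph{Mathematical Biosciences} 180, 73--102.

Chakladar, S., Hudgens, M. G., Halloran, M. E., Clemens, J. D., Ali, M. and Emch, M. E. (2019). Inverse probability weighted estimators of vaccine effects accommodating partial interference and censoring. arXiv:1910.03536.

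Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. \emph{Journal of the American Statistical Association} 89, 1314--1328.

Cortez, M., Eichhorn, M. and Yu, C. L. (2022). Staggered rollout designs enable causal inference under interference without network knowledge. arXiv:2205.14552.

Hait, S. (2026). Beyond actor-partner associations: a target-trial framework for causal spillover effects in longitudinal dyadic data. arXiv:2610.00181.

Hudgens, M. G. and Halloran, M. E. (2008). Toward causal inference with interference. \emph{Journal of the American Statistical Association} 103, 832--842.

Kandiros, V., Harshaw, C. and S\"avje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Kennedy, E. H. (2019). Nonparametric causal effects based on incremental propensity score interventions. \emph{Journal of the American Statistical Association} 114, 645--656.

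Lee, C., Zeng, D., Emch, M., Clemens, J. D. and Hudgens, M. G. (2024). Nonparametric causal survival analysis with clustered interference. arXiv:2409.13190.

Loh, W. W., Hudgens, M. G., Clemens, J. D., Ali, M. and Emch, M. E. (2020). Randomization inference with general interference and censoring. \emph{Biometrics} 76, 235--245.

Morris, C. N. (1982). Natural exponential families with quadratic variance functions. \emph{Annals of Statistics} 10, 65--80.

Pierce, D. A. (1982). The asymptotic effect of substituting estimators for parameters in certain types of statistics. \emph{Annals of Statistics} 10, 475--478.

R{\o}ysland, K. (2011). A martingale approach to continuous-time marginal structural models. \emph{Bernoulli} 17, 895--915.

Tchetgen Tchetgen, E. J. and VanderWeele, T. J. (2012). On causal inference in the presence of interference. \emph{Statistical Methods in Medical Research} 21, 55--75.

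Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics} 47, 857--883.

Young, J. G., Stensrud, M. J., Tchetgen Tchetgen, E. J. and Hern\'an, M. A. (2020). A causal framework for classical statistical estimands in failure-time settings with competing events. \emph{Statistics in Medicine} 39, 1199--1236.

\endgroup

\section*{Appendix A. Proofs of the Propositions}

Let $\G=(\bL,\bA,\bT)$. By Assumptions I and II, for any nonnegative or integrable $F(\ba)$ determined by $(\ba,\bL,\bT)$,
\begin{equation}\label{ipw}
E\{\omega_jF(\bA)\}=\sum_{\ba}w_j(\ba)E\{F(\ba)\}.
\end{equation}
In particular, $\mu=E\{n^{-1}\sum_j\omega_jY_j(\bA,\binf)\}$.

\begin{proof}[Proof of Proposition 1]
Condition on $\G$ throughout. Let $T=T_j(\bA,\bC_{-j})$ and $r(u)=\exp\{-e\Lambda_j(u)\}/S_j(u)$, so that $E\{r(u)\}=1$. Since $C_j$ and $T$ are independent given $e$,
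$$E\{Y_j/S_j(X_j)\}=E\{I(T\le t)r(T)\}=E\{I(T\le t)r(t)\}-\int_0^tE\{I(T\le u)r'(u)\}\,du .$$
By monotonicity $I(T\le t)\le Y_j(\bA,\binf)$, so the first term is at most $Y_j(\bA,\binf)$.

Next, $r'(u)=\lambda_j(u)(e_u-e)r(u)$, where $e_u=E\{e\,r(u)\}$. The function $P_u(e)=\Pr(T\le u\mid e)$ is nonincreasing, because a larger frailty makes departures stochastically earlier. Therefore
$$E\{I(T\le u)r'(u)\}=\lambda_j(u)E[\{P_u(e)-P_u(e_u)\}(e_u-e)r(u)]\ge0 .$$
Multiplying by $\omega_j$, averaging over $j$ and $\G$, and applying (\ref{ipw}) completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition 2]
Given $\G$, the record is a function of $\bc$. Consider an attainable record with censored set $\mathcal S$ and follow-up times $x_1,\ldots,x_n$. Applying Assumption IV one coordinate at a time shows that the vectors producing this record are exactly those with $c_k=x_k$ for $k\in\mathcal S$ and $c_k\ge x_k$ for $k\notin\mathcal S$. One such vector has $c_k=\infty$ for all $k\notin\mathcal S$, so the record is determined by $\mathcal S$ and $(x_k)_{k\in\mathcal S}$.

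Given $e$, the density of $\{\mathcal S,(x_k)_{k\in\mathcal S}\}$ on its set of attainable values is therefore
$$(\rho e)^K\exp(-\rho eH)\prod_{k\in\mathcal S}\lambda_k(x_k).$$
The attainable set depends only on $\G$. Integrating over $e$ gives
\begin{equation}\label{lik}
(\rho\theta)^K(\kappa)_K(1+\rho\theta H)^{-\kappa-K}\prod_{k\in\mathcal S}\lambda_k(x_k).
\end{equation}
The ratio of (\ref{lik}) to its value at $\rho=1$ is $\ell(\rho)$. This ratio is a function of the observed data, and the law of $\G$ does not involve $\rho$, so it is also the unconditional likelihood ratio. Setting $\rho=0$ and using (\ref{ipw}) gives the formula for $\mu$.

If all departures are registered, (\ref{lik}) with the modified $K$ and $H$ is simply the density of $\bC$ given $\G$, and Assumption IV is not used.
\end{proof}

\section*{Appendix B. Proof of Theorem 1}

\begin{lem}
Condition on $\G$. Let $F$ be a bounded function of the departure times of $N\ge1$ given individuals. There are numbers $f_k$ such that
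$$E_{b(1-z)}(F)=\sum_{k\ge0}f_kz^k\quad(-1\le z\le1),\qquad\sum_{k\ge0}\frac{f_k^2}{g_kq_N^k}\le E_b(F^2).$$
\end{lem}

\begin{proof}
Write $q=q_N$. Represent each of the $N$ departure times as the first point of a Poisson process on $(0,t)$ with intensity $\rho e\lambda_k$. Add one auxiliary process so that the total number of points $J$ is Poisson with mean $\rho eN\Lambda_+$ given $e$. When $\rho=b$,
$$\Pr(J=r)=g_r(1-q)^\kappa q^r .$$
The calculations giving (\ref{lik}) and (\ref{gen}) apply with $J$ and $N\Lambda_+$ in place of $K$ and $H$. Thus the likelihood ratio of the point processes at $\rho=b(1-z)$, relative to $\rho=b$, is
$$\mathcal L_z=(1-z)^J(1-qz)^{-\kappa-J}=\sum_{k\ge0}p_k(J)z^k,$$
where the series defines $p_k$ and converges for $|z|<1/q$. Using $\sum_rg_rx^r=(1-x)^{-\kappa}$,
$$E_b(\mathcal L_z\mathcal L_{z'})=(1-q)^\kappa\{(1-qz)(1-qz')-q(1-z)(1-z')\}^{-\kappa}=(1-qzz')^{-\kappa}.$$
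The sum over values of $J$ converges uniformly for complex $z,z'$ near zero, so coefficients may be compared. This yields
$$E_b\{p_k(J)p_l(J)\}=I(k=l)\,g_kq^k .$$
Since $\sum_kg_kq^k<\infty$, the series for $\mathcal L_z$ also converges in mean square when $|z|\le1$. The first claim follows with $f_k=E_b\{Fp_k(J)\}$, and the second is Bessel's inequality.
\end{proof}

Continue to condition on $\G$. If $F$ is a bounded function of the observed data, Proposition 2 gives $E_\rho(F)=E\{\ell(\rho)F\}$. Because $K$ and $H$ are bounded, this identity may be differentiated in $\rho$ under the expectation. Hence
\begin{equation}\label{tay}
E(WF)=\sum_{k\le D}f_k .
\end{equation}

For the variance, take $F=W/\ell(b)$, which is bounded, and $N=n$. By (\ref{tay}), the Cauchy--Schwarz inequality and Lemma 1,
$$E_b(F^2)=E(WF)\le\Big(\sum_{k\le D}g_kq_n^k\Big)^{1/2}\{E_b(F^2)\}^{1/2}.$$
Therefore $E_b(F^2)\le\min\{\bar g_D,(1+b\tau n)^\kappa\}$. Since $b(1+\theta H)\le1+b\theta H$ and $\theta H\le\tau n$,
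$$\ell(b)\le\left(\frac{1+\tau n}{1+b\tau n}\right)^\kappa\le b^{-\kappa}.$$
It follows that $E(W^2\mid\G)=E_b\{\ell(b)F^2\mid\G\}\le V$. As $0\le Z\le\bar\omega$, unconditionally $E(W^2Z^2)\le vV$.

For the bias, take $F=Y_j$ and $N=N_j(\bA)$. Lemma 1 at $z=1$ gives $Y_j(\bA,\binf)=\sum_kf_k$. By (\ref{tay}) and the Cauchy--Schwarz inequality,
$$|E(WY_j\mid\G)-Y_j(\bA,\binf)|=\Big|\sum_{k>D}f_k\Big|\le\Big(\sum_{k>D}g_kq_N^k\Big)^{1/2}.$$
The left side is also at most $1+|\sum_{k\le D}f_k|\le1+\bar g_D^{1/2}$, and so is at most $B(N)$. Multiplying by $\omega_j$, averaging, and applying (\ref{ipw}) proves the theorem. \qed

\section*{Appendix C. Proofs of Theorems 2 and 3}

\subsection*{Upper bounds}

In both cases of Theorem 2, $V\lesssim\min(n,h)^\kappa$, so only the bias remains to be bounded.

In case (i), $D$ is a constant exceeding $2s+\kappa-1$. If $N\le h$, then $q_N\le\min\{\tau N/h,\tau/(1+\tau)\}$, and so $B(N)^2\lesssim(N/h)^{2s+\kappa}$. If $N>h$, then $B(N)^2\lesssim1\le(N/h)^{2s}$. Since $h^{2s+\kappa}=m_*$ and $N\le n$, in either event
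$$B(N)\lesssim N^s\{\min(n,h)^\kappa/m_*\}^{1/2}.$$
Taking expectations gives the required bound.

In case (ii), use
$$\sum_{k>D}g_kq_N^k\le q_N^{D/2}(1-q_N^{1/2})^{-\kappa}\le q_N^{D/2}\{2/(1-q_N)\}^\kappa$$
and $1-q_N\ge1/\{(1+\tau)N\}$. Together with the arithmetic-geometric mean inequality, these give
\begin{equation}\label{bias}
B(N)\lesssim\exp\left\{\frac{\eta N}2-\frac{D}{4(1+\tau)N}\right\}\le\exp(\eta N)\exp\left\{-\Big(\frac{\eta D}{2+2\tau}\Big)^{1/2}\right\}.
\end{equation}
The bias is therefore $\lesssim1/m_*$, which suffices.

\subsection*{Lower bounds}

The next lemma converts a polynomial into two transmission models that are difficult to distinguish. The use of polynomial approximation in two-point lower bounds is familiar from other problems, e.g., Wu and Yang (2019). Let $U=n^{-1}\sum_jI(C_j\ge t/2)$.

\begin{lem}
Let $\theta\ge0$ and $\bar\omega\le M_0v$. Let $Q(u)=\sum_lQ_lu^l$ be a polynomial, possibly depending on $(\bL,\bA)$, such that for constants $\Gamma$ and $\sigma$,
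$$Q(1)=1,\qquad\sum_l|Q_l|\Phi(l+1)\le\Gamma,\qquad E\{Q(U)^2\mid\bL,\bA\}\le\sigma^2 .$$
Then in the model defined by $\Phi$, $\MSE\gtrsim\min\{\Gamma^{-2},(m_*\sigma^2)^{-1}\}$. This remains true under monotonicity and with all departures registered.
\end{lem}

\begin{proof}
Put $\varepsilon=\delta_0\min\{\Gamma^{-1},(m_*\sigma^2)^{-1/2}\}$, where $0<\delta_0\le1/4$ and $\delta_0M_0\le\min\{1/2,M-\Phi(1)\}$. Define the following functions of $(\bL,\ba)$, with $\bar\omega$ and $Q$ evaluated at $\bA=\ba$:
$$\nu_l^\pm=\tfrac14I(l=0)+\varepsilon(\bar\omega/v)\max(\pm Q_l,0).$$
Since $\Phi\ge1$, we have $\sum_l\nu_l^\pm\le3/4$.

For each sign, generate potential outcomes as follows, independently of $\bA$ given $\bL$. Draw onset times $\tilde T_1,\ldots,\tilde T_n$ independently and uniformly on $(t/2,t)$. For each $\ba$, create a chain of length $l$ with probability $\nu_l^\pm$, and no chain with the remaining probability. The $l$ carriers in the chain are sampled uniformly from the group with replacement. Set $T_j(\ba,\bc_{-j})=\tilde T_j$ if there is a chain and no carrier other than $j$ departs before $t/2$. Otherwise set it to $\infty$.

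These outcomes are monotone. Assumption IV holds because only departures before $t/2$ affect others, and anyone departing before $t/2$ is censored. The reach is at most $l+1$, and equals $1$ if there is no chain. Therefore
$$E[\Phi\{N_j(\ba)\}]\le\Phi(1)+\varepsilon M_0\Gamma\le M,$$
and both distributions belong to the model. By (\ref{ipw}), their risks differ by
$$\mu^+-\mu^-=E\{\bar\omega\cdot\varepsilon(\bar\omega/v)Q(1)\}=\varepsilon .$$

Let $\xi$ indicate that, under the treatment received, there is a chain and none of its carriers departs before $t/2$. The record is the one obtained by giving every $j$ the event time $\tilde T_j$ if $\xi=1$ and $\infty$ if $\xi=0$. (A carrier who departs before $t/2$ is censored in either case.) It therefore suffices to consider estimators which observe $(\bL,\bA,\bC,\tilde T_1,\ldots,\tilde T_n,\xi)$.

All of these variables except $\xi$ have the same joint law under both signs. Given them, $\xi$ is Bernoulli with mean $\sum_l\nu_l^\pm U^l\in[1/4,3/4]$, and the two means differ by $\varepsilon(\bar\omega/v)Q(U)$. Bounding Kullback--Leibler divergence by chi-squared divergence in each group, the divergence for $m$ groups is at most
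$$\tfrac{16}3m\varepsilon^2E\{(\bar\omega/v)^2Q(U)^2\}\le\tfrac{16}3m_*\varepsilon^2\sigma^2\le\tfrac13 .$$
By Pinsker's inequality the total variation distance is below $1/2$. Hence, under one of the two distributions, any estimator errs by at least $\varepsilon/2$ with probability at least $1/4$. Thus $\MSE\ge\varepsilon^2/16$.
\end{proof}

To apply the lemma when $\theta>0$, first note that for all $x>0$,
\begin{equation}\label{lap}
E[\exp\{-x(1-U)\}\mid\bL,\bA]\lesssim\min(x,n)^{-\kappa}.
\end{equation}
By monotonicity in $x$, it is enough to check $x\le n$, for which $1-\exp(-x/n)\ge x/(2n)$. Given $e$, individuals depart before $t/2$ independently, each with probability at least
$$1-\exp(-e\Lambda_-)\ge2\delta_1\min(e,1),\qquad\text{where }2\delta_1=1-\exp(-\Lambda_-).$$
The left side of (\ref{lap}) is therefore at most
$$E[\exp\{-\delta_1x\min(e,1)\}]\le(1+\theta\delta_1x)^{-\kappa}+\exp(-\delta_1x)\lesssim x^{-\kappa}.$$

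\emph{Theorem 2, case (i).} Take $Q(u)=u^{\lceil h\rceil}$. Then $\Gamma\lesssim h^s$. Since $u\le\exp\{-(1-u)\}$, (\ref{lap}) allows $\sigma^2\lesssim\min(n,h)^{-\kappa}$. Because $h^{-2s}=h^\kappa/m_*$, Lemma 2 gives the result.

\emph{Theorem 2, case (ii).} Let $\mathcal T_d$ be the Chebyshev polynomial defined by $\mathcal T_d(\cos x)=\cos dx$. Fix $r=\lceil\kappa\rceil$ and take
$$Q(u)=\left\{\frac{1-\mathcal T_d(u)}{d^2(1-u)}\right\}^r .$$
At $u=\cos x$, the expression in braces equals $\sin^2(dx/2)/\{d^2\sin^2(x/2)\}$. Thus $Q$ is a polynomial of degree less than $rd$, $Q(1)=1$, and
$$0\le Q(u)\le\min\left\{1,\frac2{d^2(1-u)}\right\}^r\qquad(0\le u\le1).$$
By Markov's inequality and (\ref{lap}), $\Pr(1-U\le1/x\mid\bL,\bA)\lesssim\min(x,n)^{-\kappa}$. Splitting the range of $d^2(1-U)$ at the points $2,4,8,\ldots$ gives
$$E\{Q(U)^2\mid\bL,\bA\}\lesssim\sum_{k\ge0}2^{-2rk}\,2^{\kappa k}\min(d^2,n)^{-\kappa}\lesssim\min(d^2,n)^{-\kappa}.$$

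The recursion $\mathcal T_{d+1}=2u\mathcal T_d-\mathcal T_{d-1}$ shows that the absolute coefficients of $\mathcal T_d$ sum to at most $3^d$. The $d$ coefficients of $(1-\mathcal T_d)/(1-u)$ are partial sums of those of $1-\mathcal T_d$. Hence $\sum_l|Q_l|\le4^{rd}$, and one may take $\Gamma=\exp(M_1d)$ with $M_1$ depending only on $r$ and $\eta$.

Choose $d=\lceil\log m_*/(4M_1)\rceil$. Then $d^2\gtrsim h$ and $\Gamma^{-2}\gtrsim m_*^{-1/2}\gtrsim h^\kappa/m_*$. Lemma 2 completes the proof of Theorem 2. \qed

\emph{Theorem 3.} Let $\bar u=E(U\mid\bL,\bA)\le\exp(-\Lambda_-)$ and take $Q(u)=\{(u-\bar u)/(1-\bar u)\}^d$. Integrating Hoeffding's inequality gives
$$E\{(U-\bar u)^{2d}\mid\bL,\bA\}\le2\,d!/(2n)^d\le(d/n)^d .$$
Lemma 2 therefore applies with $\Gamma=\exp(M_2d)$ and $\sigma^2=(M_2d/n)^d$, for a constant $M_2$ depending only on $\Lambda_-$ and $\eta$. Since $m_*\le m$, for every $d\ge1$,
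$$\MSE(\mathcal P_{\exp})\gtrsim\min\left\{\exp(-2M_2d),\ \frac1m\Big(\frac n{M_2d}\Big)^d\right\}.$$
Part (i) follows by taking $d=\lceil1/\delta\rceil$. For part (ii), take $d=\lceil\delta\log m/(4M_2)\rceil$. The second term then exceeds $1$ for large $m$, and the first is $\gtrsim m^{-\delta/2}$. \qed

\section*{Appendix D. Proof of Theorem 4}

\begin{lem}
Let $b=1/4$ and $y=\theta H$. The weight $W$ and its derivatives of order at most two in $(\log y,\kappa)$ are $O\{(D+2)^{\kappa+3}\}$, uniformly in $K$, in $y$, and in $\kappa$ on compact subsets of $(0,\infty)$.
\end{lem}

\begin{proof}
Write
$$\ell(\rho)=\rho^{-\kappa}\exp\{-(\kappa+K)\chi\},\qquad\chi=\log\frac{1/\rho+y}{1+y}.$$
With $\rho=(1-z)/4$, this is analytic for $|z|<1$. On the circle $|z|=1-1/(D+2)$, we have $\mathrm{Re}(1/\rho)\ge2$ and $|1/\rho|\le4(D+2)$. Thus $\mathrm{Re}\,\chi\ge1/(2+y)$ and $|\chi|\le|1/\rho-1|/(1+y)$. Also
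$$y\partial_y\chi=\frac{y(1-1/\rho)}{(1/\rho+y)(1+y)},\qquad(y\partial_y)^2\chi=\Big(1-\frac y{1/\rho+y}-\frac y{1+y}\Big)y\partial_y\chi .$$
Hence $\chi$ and these two derivatives are $O\{(D+2)/(2+y)\}$.

Put $x=(\kappa+K)/(2+y)$. On the circle, each derivative of $\ell$ of order at most two in $(\log y,\kappa)$ is bounded by a constant times
$$(D+2)^{\kappa+2}(1+x)^2\exp(-x)=O\{(D+2)^{\kappa+2}\}.$$
Since $|z|^{-D}\le3$ there, Cauchy's estimate gives the same bound for each of the $D+1$ coefficients whose sum is $W$.
\end{proof}

By (a), $\log(\theta H)$ has bounded first and second derivatives in $\gamma$, unless $H$ is identically zero, in which case $W$ does not depend on the hazards. By Lemma 3, $\Psi$ and its first two derivatives are then uniformly bounded by a sequence $\Gamma_m=o(m^{1/4})$. By Theorem 1 and (\ref{bias}), $E\{\Psi(\vartheta_0)\}-\mu=O(1/m)$.

Let $\zeta=\Psi-E(\Psi)+E(\nabla\Psi)^T\varphi$, evaluated at $\vartheta_0$. The sample mean of $\nabla\Psi$ is within $O_p(\Gamma_mm^{-1/2})$ of its expectation. A Taylor expansion and (b) therefore give
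$$\hat\mu-\mu=m^{-1}\sum_i\zeta_i+O_p(\Gamma_mm^{-3/4})=m^{-1}\sum_i\zeta_i+o_p(m^{-1/2}).$$
Since $E(\zeta^4)=O(\Gamma_m^4)=o(m)$, condition (c) implies Lyapunov's condition. The same moment bound gives $m^{-1}\sum_i\zeta_i^2=\sigma_m^2+o_p(1)$. After centering, the terms defining $\hat\sigma^2$ differ from the $\zeta_i$ by $O_p(\Gamma_m^2/m)$ in empirical mean square. Thus $\hat\sigma/\sigma_m\to1$ in probability, and the first claim follows.

The second claim uses the projection argument of Pierce (1982). Let $\mathbf S=(\mathbf S_\beta,\mathbf S_\gamma)$ be the score, so that $\varphi=\{E(\mathbf S\mathbf S^T)\}^{-1}\mathbf S$. Let $\mu_D(\gamma)$ be the mean of $WZ$ when $\gamma$ is used both to generate departures and to compute $W$, with the law of $\G$ held fixed. Differentiating the treatment weights and the density (\ref{lik}) gives
$$E(\nabla_\beta\Psi)=-E(\Psi\mathbf S_\beta),\qquad E(\nabla_\gamma\Psi)=\nabla\mu_D-E(\Psi\mathbf S_\gamma).$$
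Hence $\zeta$ is the residual from projecting $\Psi-E(\Psi)$ on $\mathbf S$, plus the orthogonal term $(0,\nabla\mu_D^T)\varphi$. By Theorem 1,
$$\sigma_m^2\le vV+O(|\nabla\mu_D|^2).$$

It remains to show that $\nabla\mu_D(\gamma_0)\to0$. By (\ref{tay}), $E(WY_j\mid\G)$ depends only on the function $\rho\mapsto E_\rho(Y_j\mid\G)$. It is therefore unchanged if $W$ is replaced by the weight computed from all departures in $\mathcal R_j(\bA)$ alone. Lemma 3 applies to that weight. By (\ref{lik}) and (a), the log density of those departure times has first and second derivatives of order $N_j(\bA)$.

Since the reach has a bounded second moment, (\ref{ipw}) shows that the second derivatives of $\mu_D$ are bounded by a fixed power of $\log m$. On the other hand, (\ref{bias}) gives $\mu_D(\gamma)-\mu=O(1/m)$ throughout the ball in (a). A Taylor expansion with step $m^{-1/2}$ in each coordinate now bounds $|\nabla\mu_D(\gamma_0)|$ by $m^{-1/2}$ times a power of $\log m$, which tends to zero. \qed

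\end{document}
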